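# Imprecise Markov Semigroups and their Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Gaussian isoperimetric inequality survives model uncertainty with no loss in the constant. For an imprecise Markov semigroup $\mathbf Q$ of diffusive type on a Polish metric space, we show that a lower curvature bound is equivalent to a sharp isoperimetric inequality for its Nisio semigroup. Both drift and volatility may be uncertain, the model may be switched adaptively, and no symmetry, ellipticity or common carré du champ is needed. The long-run upper and lower probabilities then satisfy the Bakry–Ledoux inequality, although the individual laws they envelop need not. Sharp Bobkov, logarithmic Sobolev and Talagrand inequalities follow. For uncertain drifts on a compact manifold, we compute the curvature of $\mathbf Q$ and show that Lipschitz contraction alone implies these results. In finite effective dimension we also obtain the entropy–energy inequality with its classical constants, and the Lévy–Gromov inequality up to a universal factor.

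## 1. Introduction

A positively curved diffusion forgets its initial state, and its equilibrium is at least as concentrated as a Gaussian. Bakry and Ledoux (1996) proved a sharp form of the second statement. Let $\Phi$ be the standard normal distribution function, and let $A^r=\{x:d(x,A)<r\}$. Under the condition $CD(\rho,\infty)$ with $\rho>0$, the invariant measure satisfies
$$\mu(A^r)\ \ge\ \Phi\big(\Phi^{-1}(\mu(A))+\sqrt\rho\,r\big).\tag{1}$$
The logarithmic Sobolev, Talagrand and Poincaré inequalities are consequences of (1).

Suppose now that the dynamics is only known to lie in a family $\mathbf Q$. Caprio and Chen (2024) call such a family an *imprecise Markov semigroup*. On spaces of finite diameter, they show that positive curvature makes the worst-case expectation over all switching rules converge to a sublinear expectation $\mathcal R$. They leave open the extension to this setting of the Sobolev, isoperimetric and transport inequalities in Bakry et al. (2014, Chapters 6–9).

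The obstacle is that switching destroys curvature. Take the Ornstein–Uhlenbeck drifts $\theta-x$ with $|\theta|\le\kappa$, all of curvature $1$. The rule $\theta=\kappa\operatorname{sign}(x)$ produces a double well, whose isoperimetric constant tends to zero as $\kappa\to\infty$. So the classical theory cannot be applied separately to each law dominated by $\mathcal R$.

We show that (1) nevertheless holds, unchanged, for the upper and lower probabilities of $\mathcal R$. Our main result, Theorem 9, says that a lower curvature bound for $\mathbf Q$ is *equivalent* to a two-point isoperimetric inequality. Theorem 13 derives the imprecise form of (1) and of the associated functional and transport inequalities. It also applies at finite times, and in particular to the $G$-normal distribution of Peng (2019). Theorems 7 and 14 treat manifolds. In all these results curvature is a property of the whole family, whose members may have very negative curvature.

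Convergence to an invariant sublinear expectation is known in considerable generality (Hu et al., 2015; Zhao and Zhao, 2026; Feng and Zhao, 2026), and Harnack inequalities are available for some $G$-diffusions (Yang, 2018). Inequality (1) has been extended to RCD spaces (Ambrosio and Mondino, 2016), to Finsler manifolds by a nonlinear heat flow (Ohta, 2016), and to heat kernels of evolving geometries (Koirala, 2026; Li, 2026). Each of these extensions concerns a single additive measure. We know of no earlier sharp isoperimetric inequality for the capacities generated by adaptive switching.

The result also bears on the latent-space walks that motivate Caprio and Chen. If a region has long-run lower probability at least $1/2$, then under every switching rule the walk eventually lies within distance $r$ of it with probability at least $\Phi(\sqrt\rho\,r)$. This bound depends neither on the latent dimension nor on the size of $\mathbf Q$.

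Section 2 defines curvature, and Section 3 computes it on manifolds. Section 4 proves the main theorem, Section 5 derives its consequences, and Section 6 concludes. Two proofs are deferred to the appendices.

## 2. Curvature of Imprecise Markov Semigroups

Let $(E,d)$ be a Polish metric space, and let $\mathrm{Lip}_b(E)$ be the space of bounded Lipschitz functions on it. We write $\nu(f)=\int f\,d\nu$. Let $\mathbf Q=\{(P^\theta_t)_{t\ge0}\}_{\theta\in\Theta}$ be a nonempty family of Markov transition semigroups on $E$. The following is in force throughout.

**Assumption 1 (Diffusivity).** There is $\beta\ge0$ such that, for all $\theta$, $t\ge0$ and $f\in\mathrm{Lip}_b(E)$,
$$\mathrm{Lip}(P_t^\theta f)\le e^{\beta t}\,\mathrm{Lip}(f),\qquad P^\theta_te^f\le\exp\big(P^\theta_tf+te^{2\beta t}\,\mathrm{Lip}(f)^2\big).$$

For diffusions whose carré du champ satisfies $\Gamma_\theta(f)\le\mathrm{Lip}(f)^2$, the first bound implies the second. Indeed, $s\mapsto P^\theta_{t-s}f(X_s)$ is then a continuous martingale with quadratic variation at most $2te^{2\beta t}\mathrm{Lip}(f)^2$. The constant $\beta$ appears in none of our theorems.

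The static envelope and the *Nisio semigroup* of $\mathbf Q$ are
$$\overline T_tf=\sup_\theta P^\theta_tf,\qquad T_tf=\sup_{n\ge1}\ \sup_{s_1+\dots+s_n=t}\overline T_{s_1}\cdots\overline T_{s_n}f .$$
By Nendel and Röckner (2021, Lemma 2.3 and Theorem 2.5), $(T_t)$ is a semigroup of monotone, sublinear, constant-preserving operators on $\mathrm{Lip}_b(E)$, and $\mathrm{Lip}(T_tf)\le e^{\beta t}\mathrm{Lip}(f)$. In particular, $T_t$ is nonexpansive in the supremum norm. The lower semigroup is $T_t^-f=-T_t(-f)$.

**Definition 1 (Curvature).** For $r>0$, write $f\le_rg$ if $f(x)\le g(y)$ whenever $d(x,y)<r$. We say that $\mathbf Q$ has *curvature at least* $\rho\in\mathbb R$ if, for all $t,r>0$ and $f,g\in\mathrm{Lip}_b(E)$,
$$f\le_rg\quad\Longrightarrow\quad T_tf\le_{e^{\rho t}r}T_tg .$$

For a single semigroup, this is the dual form of contraction in the $\infty$-Wasserstein distance (see Kuwada, 2010; Bakry et al., 2015). The property is preserved by suprema and compositions, so it holds for $\mathbf Q$ whenever it holds for each model. Since $f\le_rf+r\,\mathrm{Lip}(f)$, it implies
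$$\mathrm{Lip}(T_tf)\le e^{-\rho t}\,\mathrm{Lip}(f).\tag{2}$$

**Example 2 (Uncertain Drift and Volatility).** On $\mathbb R^n$, let $dX=b_\theta(X)\,dt+\sqrt{2a_\theta}\,dW$, with constant matrices $0\le a_\theta\le\mathrm{Id}$ and Lipschitz drifts satisfying
$$\langle b_\theta(x)-b_\theta(y),x-y\rangle\le-\rho|x-y|^2 .$$
Synchronous coupling gives curvature at least $\rho$. Moreover, $X_t$ is a Lipschitz function of $W$ in the Cameron–Martin norm, with squared constant at most $2\int_0^te^{-2\rho s}ds$. Gaussian concentration therefore gives Assumption 1.

If $b_\theta=0$ and the $a_\theta$ form a compact convex set, then $f\mapsto T_{1/2}f(0)$ is the $G$-normal distribution with this covariance set (Denk et al., 2020).

**Example 3 (Bakry–Émery Models).** On a complete Riemannian manifold, let the models have generators $\Delta+Z_\theta$ with $\mathrm{Ric}-\nabla Z_\theta\ge\rho$. Coupling by parallel transport (Wang, 2014, Section 2.3) gives curvature at least $\rho$ and the first bound in Assumption 1. The second bound follows as explained above.

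## 3. Curvature in the Riemannian Manifold Case – Uncertain Drift

In this section $E$ is a compact connected Riemannian manifold of dimension $n$, without boundary. The models have generators $L_\theta=\Delta+Z_\theta$, where the smooth vector fields $Z_\theta$ are uniformly bounded in $C^1$. Assumption 1 holds by Example 3. Put
$$H(x,p)=\sup_\theta\langle Z_\theta(x),p\rangle,\qquad\mathcal Lu=\Delta u+H(x,\nabla u).$$
For smooth $f$, the function $u=T_tf$ belongs to $C^{1,2}([0,\infty)\times E)$ and solves $\partial_tu=\mathcal Lu$; see Appendix B.

**Definition 4 (Imprecise Curvature-Dimension Condition).** Let $N\in(n,\infty]$. We say that $\mathbf Q$ satisfies $CD(\rho,N)$ if, along every unit-speed geodesic $\gamma$, the Lipschitz function $H_\gamma(s)=H(\gamma(s),\dot\gamma(s))$ satisfies
$$H_\gamma'+\frac{H_\gamma^2}{N-n}\le\mathrm{Ric}(\dot\gamma,\dot\gamma)-\rho\qquad\text{a.e.}\tag{3}$$

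For one model this is the usual Bakry–Émery condition. A supremum of equi-Lipschitz solutions of (3) is again a solution, so it suffices that each model satisfy $CD(\rho,N)$. This is far from necessary.

**Example 5 (Arbitrary Bounded Drifts).** Take all smooth fields with $|Z|\le\kappa$ and $|\nabla Z|\le C\kappa$, where $C=C(E)$ is large. Then $H(x,p)=\kappa|p|$, so $H_\gamma$ is constant. Hence $\mathbf Q$ satisfies $CD(\rho,\infty)$ as soon as $\mathrm{Ric}\ge\rho$, for every $\kappa$. For large $\kappa$, it contains models with curvature of order $-\kappa$.

The next estimate is a two-point maximum principle in the style of Andrews and Clutterbuck (2013). As in Kuwada (2015), the two points may move at different speeds. Write $m(a,b)=(a^2+ab+b^2)/3$.

**Lemma 6 (Two-Point Estimate).** *Assume $CD(\rho,N)$. Let $U,W\in C^2(E)$, and let $\varphi\in C^2([0,\infty))$ be nondecreasing with $\varphi'(0)=0$. Suppose that $U(x)-W(y)-\varphi(d(x,y))$ is maximal at $(x,y)$, and put $D=d(x,y)$. Then $|\nabla U(x)|=|\nabla W(y)|=\varphi'(D)$, and for $a,b\ge0$,*
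$$a^2\mathcal LU(x)-b^2\mathcal LW(y)\le(a-b)^2\Big(\varphi''(D)+(N-1)\frac{\varphi'(D)}D\Big)-\rho\,m(a,b)\,D\varphi'(D).$$
*If $D=0$, read $\varphi'(D)/D$ as $\varphi''(0)$. If $N=\infty$, take $a=b$ and omit the first term on the right.*

*Proof.* If $D=0$, both gradients vanish. Move the two points to $\exp_x(\varepsilon ae_i)$ and $\exp_x(\varepsilon be_i)$, and sum the second derivatives over an orthonormal basis. This gives the bound $n(a-b)^2\varphi''(0)$.

If $D>0$, let $\gamma:[0,D]\to E$ be a minimizing geodesic from $y$ to $x$. Since $\varphi$ is nondecreasing, for every smooth variation $\gamma_\varepsilon$ the quantity
$$U(\gamma_\varepsilon(D))-W(\gamma_\varepsilon(0))-\varphi(\operatorname{length}\gamma_\varepsilon)$$
is maximal at $\varepsilon=0$. First variations give $\nabla U(x)=\varphi'(D)\dot\gamma(D)$ and $\nabla W(y)=\varphi'(D)\dot\gamma(0)$.

Let $j$ be affine with $j(0)=b$ and $j(D)=a$. Let $(e_i)$ be a parallel orthonormal frame along $\gamma$ with $e_n=\dot\gamma$. Summing the second variations for $\gamma_\varepsilon=\exp_\gamma(\varepsilon je_i)$ gives
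$$a^2\Delta U(x)-b^2\Delta W(y)\le(a-b)^2\varphi''(D)+\varphi'(D)\int_0^D\big((n-1)j'^2-j^2\mathrm{Ric}(\dot\gamma,\dot\gamma)\big).$$
By homogeneity of $H$, the drift terms contribute $\varphi'(D)\int_0^D(j^2H_\gamma)'$. By (3) and Young's inequality,
$$(j^2H_\gamma)'\le j^2\big(\mathrm{Ric}(\dot\gamma,\dot\gamma)-\rho\big)+(N-n)j'^2 .$$
Add the two estimates, and use $\int j'^2=(a-b)^2/D$ and $\int j^2=m(a,b)D$. ∎

We obtain an imprecise version of the theorem of von Renesse and Sturm (2005).

**Theorem 7 (Characterization of Curvature, $E$ Riemannian Manifold).** *For $\rho\in\mathbb R$, the following are equivalent:*

*(i) the contraction (2) holds for all $t\ge0$ and all Lipschitz $f$;*

*(ii) $\mathbf Q$ satisfies $CD(\rho,\infty)$;*

*(iii) $\mathbf Q$ has curvature at least $\rho$.*

*Proof.* We already know that (iii) implies (i).

Assume (i), and let $\gamma$ be a unit-speed geodesic with $H_\gamma$ differentiable at $0$. In a small convex ball around $\gamma(0)$, let $f$ be the signed distance to the local hypersurface $\exp_{\gamma(0)}(\dot\gamma(0)^\perp)$. Extend $f$ to a $1$-Lipschitz function on $E$. For small $s$ we have $f(\gamma(s))=s$ and $\nabla f(\gamma(s))=\dot\gamma(s)$. The Hessian of $f$ vanishes at $\gamma(0)$, so Bochner's formula gives
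$$\Delta f(\gamma(s))=-s\,\mathrm{Ric}(\dot\gamma(0),\dot\gamma(0))+O(s^2).$$
Squeezing $f$ between two smooth functions that equal it near $\gamma(0)$, we see that $T_tf=f+t\mathcal Lf+o(t)$ there. For small $s>0$, differentiate $T_tf(\gamma(s))-T_tf(\gamma(0))\le e^{-\rho t}s$ at $t=0$ to get
$$\mathcal Lf(\gamma(s))-\mathcal Lf(\gamma(0))\le-\rho s.$$
Dividing by $s$ and letting $s\downarrow0$ proves (ii).

Assume (ii), and let $f\le_rg$. Choose smooth $\tilde f,\tilde g$ uniformly within $\varepsilon$ of $f,g$. For $K$ large, the function
$$T_t\tilde f(x)-T_t\tilde g(y)-K\big(e^{-\rho t}d(x,y)-r\big)_+^3-\varepsilon t$$
is at most $3\varepsilon$ at $t=0$. By Lemma 6 with $a=b=1$, its time derivative at any spatial maximum is at most $-\varepsilon$. It therefore stays below $3\varepsilon$. Taking $d(x,y)<e^{\rho t}r$ and letting $\varepsilon\downarrow0$ gives (iii). ∎

## 4. Isoperimetry in the General Case – Finite Time

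We return to a general Polish metric space. Put
$$\sigma_t^2=2\int_0^te^{-2\rho s}\,ds,\qquad S_tz=\Phi^{-1}\big(T_t\Phi(z)\big).$$
Then $(S_t)$ is a monotone semigroup on $\mathrm{Lip}_b(E)$ that preserves constants.

An inequality for sets cannot be iterated in time, because $T_t$ does not preserve indicators. Following the viewpoint behind the inequality of Bobkov (1997), we identify a function with its subgraph in $E\times\mathbb R$. We then enlarge subgraphs by ellipses.

**Definition 8 (Enlargement Order).** For $c,h>0$, write $z\preceq_{c,h}w$ if
$$w(y)\ge z(x)+\sqrt{h^2-d(x,y)^2/c}\qquad\text{whenever }d(x,y)^2<ch^2 .$$

**Theorem 9 (Curvature $\iff$ Isoperimetry).** *Under Assumption 1, $\mathbf Q$ has curvature at least $\rho$ if and only if, for all $t,h>0$, all $c>\sigma_t^2$ and all $z,w\in\mathrm{Lip}_b(E)$,*
$$z\preceq_{c,h}w\quad\Longrightarrow\quad S_tz\preceq_{c_t,h}S_tw,\qquad c_t=e^{2\rho t}(c-\sigma_t^2).\tag{4}$$

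For a single smooth diffusion, the derivative of (4) at $h=0$ is the local inequality of Bakry and Ledoux (1996). Their proof uses $\Gamma_2$ calculus, which is unavailable here. We replace it by two lemmas. The first says that an observable concentrates under the switching rules that nearly maximize its own expectation.

**Lemma 10 (Optimal Rules Concentrate).** *Let $u\in\mathrm{Lip}_b(E)$, $x\in E$ and $\tau>0$. There is a random variable $\xi$ with values in $[\inf u,\sup u]$ such that*
$$\mathbb Ee^{\lambda(\xi-T_\tau u(x))}\le e^{\lambda^2\tau e^{2\beta\tau}\mathrm{Lip}(u)^2},\qquad\mathbb E\chi(\xi)\le T_\tau(\chi\circ u)(x)$$
*for all $\lambda\in\mathbb R$ and all Lipschitz $\chi$.*

*Proof.* Fix $\varepsilon>0$. Choose $s_1+\dots+s_n=\tau$ so that the functions $u_n=u$ and $u_{j-1}=\overline T_{s_j}u_j$ satisfy $0\le T_\tau u(x)-u_0(x)\le\varepsilon$.

For each $j$, the open sets $\{P^\theta_{s_j}u_j>u_{j-1}-\varepsilon/n\}$, $\theta\in\Theta$, cover $E$. A countable subcover yields a Borel kernel $K_j$ that agrees at each point with some $P^\theta_{s_j}$ and satisfies $|K_ju_j-u_{j-1}|\le\varepsilon/n$. Since $\mathrm{Lip}(u_j)\le e^{\beta(\tau-s_j)}\mathrm{Lip}(u)$, Assumption 1 gives
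$$K_je^{\lambda u_j}\le\exp\big(\lambda u_{j-1}+|\lambda|\varepsilon/n+\lambda^2s_je^{2\beta\tau}\mathrm{Lip}(u)^2\big).$$

Let $\nu_\varepsilon=\delta_xK_1\cdots K_n$. By iteration, the law of $u$ under $\nu_\varepsilon$ satisfies the first bound up to a factor $e^{2|\lambda|\varepsilon}$. It satisfies the second because $\nu_\varepsilon(g)\le T_\tau g(x)$ for all $g\in\mathrm{Lip}_b(E)$. Take a weak limit point of these laws as $\varepsilon\downarrow0$. ∎

In particular,
$$\mathbb E\xi=T_\tau u(x),\qquad\operatorname{Var}\xi\le2\tau e^{2\beta\tau}\mathrm{Lip}(u)^2,\qquad\mathbb P(|\xi-\mathbb E\xi|>s)=o(\tau)\tag{5}$$
for each fixed $s>0$. The last estimate is uniform in $x$ and over bounded $\mathrm{Lip}(u)$.

The second lemma bounds the rate at which a gap between two subgraphs can close. The sharp constant comes from inserting a function of controlled slope between them. This device is modeled on the interposition argument for mean curvature flow of Ilmanen (1993).

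**Lemma 11 (One-Step Estimate).** *Let $\mathbf Q$ have curvature at least $\rho$, and fix $M\ge1$ and $\eta\in(0,1]$. Let $z,w\in\mathrm{Lip}_b(E)$, $r>0$, $\delta\in\mathbb R$ and $\ell\ge0$, with $\|z\|_\infty,\mathrm{Lip}(z),|\delta|,\ell\le M$. Suppose that*
$$w(y)\ge z(x)+\delta-\ell\,(d(x,y)-r)_+\qquad\text{whenever }d(x,y)<r+\eta.\tag{6}$$
*Then, whenever $d(x_0,y_0)<e^{\rho\tau}r$,*
$$S_\tau w(y_0)\ge S_\tau z(x_0)+\delta-\tau\delta_+\ell^2-o(\tau)\qquad(\tau\downarrow0),$$
*where the error depends only on $M,\eta,\beta$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and put $z_0=S_\tau z(x_0)$ and $\omega=\varepsilon\eta/2$. Below, constants in $O(\cdot)$ depend only on $M$, and the terms $o(\tau)$ depend only on $M,\eta,\beta,\varepsilon$.

*Step 1: Interposition.* Define
$$\zeta(x)=\max\Big\{z_0-\omega,\ \sup_{x'}\big[\min\{z(x'),z_0+\omega\}-(\ell+\varepsilon)d(x,x')\big]\Big\}.$$
This function is $(\ell+\varepsilon)$-Lipschitz, takes values in $[z_0-\omega,z_0+\omega]$, and dominates $\min\{z,z_0+\omega\}$.

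If $\zeta(x)>z_0-\omega$, only points with $d(x,x')<2\omega/\varepsilon=\eta$ matter in the supremum. For such $x'$, and for $d(x,y)<r$, (6) gives $w(y)\ge z(x')+\delta-\ell\,d(x,x')$. Hence
$$w(y)\ge\zeta(x)+\delta\qquad\text{if }\zeta(x)>z_0-\omega\text{ and }d(x,y)<r.\tag{7}$$

*Step 2: The Cost of Truncation.* Let $\xi'$ be given by Lemma 10 for $\Phi(z)$ at $x_0$. Its mean is $\Phi(z_0)$, so (5) gives
$$T_\tau\Phi(\zeta)(x_0)\ge\mathbb E\min\{\xi',\Phi(z_0+\omega)\}\ge\Phi(z_0)-o(\tau).$$
Now let $\xi$ be given by Lemma 10 for $\Phi(\zeta)$ at $x_0$. It takes values in $J=[\Phi(z_0-\omega),\Phi(z_0+\omega)]$. Since $\mathrm{Lip}(\Phi(\zeta))\le\ell\,\Phi'(z_0)+O(\varepsilon)$, (5) gives
$$\mathbb E\xi\ge\Phi(z_0)-o(\tau),\qquad\operatorname{Var}\xi\le2\tau\ell^2\Phi'(z_0)^2+O(\varepsilon\tau)+o(\tau),$$
and also $\mathbb P(\xi<\Phi(z_0-\omega/2))=o(\tau)$.

*Step 3: Curvature.* Let $\Psi(p)=\Phi(\Phi^{-1}(p)+\delta)$. Choose a Lipschitz function $0\le\chi\le\Psi$ on $J$ that vanishes at the left endpoint and equals $\Psi$ to the right of $\Phi(z_0-\omega/2)$. By (7), $\chi(\Phi(\zeta))\le_r\Phi(w)$. Definition 1 and Lemma 10 give
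$$T_\tau\Phi(w)(y_0)\ge T_\tau\big(\chi\circ\Phi(\zeta)\big)(x_0)\ge\mathbb E\chi(\xi)\ge\mathbb E\Psi(\xi)-o(\tau).$$

*Step 4: Expansion.* The function $\Psi$ is increasing, and $\Psi''(\Phi(s))=-\delta\,\Phi'(s+\delta)/\Phi'(s)^2$. Thus, on $J$,
$$\Psi''\ge-\delta_+\frac{\Phi'(z_0+\delta)}{\Phi'(z_0)^2}-O(\varepsilon).$$
Taylor's formula around $\mathbb E\xi$, together with Steps 2 and 3, yields
$$T_\tau\Phi(w)(y_0)\ge\Phi(z_0+\delta)-\tau\delta_+\ell^2\,\Phi'(z_0+\delta)-O(\varepsilon\tau)-o(\tau).$$
Apply $\Phi^{-1}$, noting that $|z_0+\delta|\le2M$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

*Proof of Theorem 9.* Suppose that $\mathbf Q$ has curvature at least $\rho$ and that $z\preceq_{c,h}w$. Let $M_0$ bound $|z|$ and $|w|$, and fix $h'\in(0,h)$.

*Step 1: A Barrier.* For $s\in[0,t]$ put $\alpha_s=c-\sigma_s^2>0$. For $\Lambda>0$ and $D\ge0$, define
$$\psi(s,D)=\min_{0\le k\le\Lambda}\Big\{h'\sqrt{1+\alpha_sk^2}-e^{-\rho s}kD\Big\}.$$
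By strict convexity, the minimizer $k=k(s,D)$ is unique and continuous. Hence $\psi$ is $C^1$, and
$$\partial_D\psi=-e^{-\rho s}k,\qquad\partial_s\psi=\rho D|\partial_D\psi|-\frac{h'}{\sqrt{1+\alpha_sk^2}}\,|\partial_D\psi|^2 .$$
Either $k=0$, or the derivative in $k$ is nonpositive at the minimizer. In both cases $e^{-\rho s}kD\ge h'\alpha_sk^2/\sqrt{1+\alpha_sk^2}$, that is, $\psi\le h'/\sqrt{1+\alpha_sk^2}$. Therefore
$$\partial_s\psi\le\rho D|\partial_D\psi|-\psi_+|\partial_D\psi|^2 .\tag{8}$$

*Step 2: The Initial Time.* Fix $D_1\in(h'\sqrt c,h\sqrt c)$. For $D\le D_1$, the minimum of $h\sqrt{1+ck^2}-kD$ over $k\ge0$ equals $\sqrt{h^2-D^2/c}$, and the minimizer is bounded uniformly in $D$. For $D\ge D_1$, the choice $k=\Lambda$ gives $\psi(0,D)\le h'-\Lambda(D_1-h'\sqrt c)$, which is below $-2M_0$ for large $\Lambda$. We can thus fix $\Lambda$ so large that
$$w(y)-z(x)\ge\psi(0,d(x,y))\qquad\text{for all }x,y\in E.$$

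*Step 3: Propagation.* Fix $\varepsilon\in(0,1)$ and let $\tau=t/n$. We claim that, for $n$ large and $s=0,\tau,\dots,n\tau$,
$$S_sw(y)-S_sz(x)\ge\psi(s,d(x,y))-s\varepsilon\qquad\text{for all }x,y\in E.\tag{9}$$
The left side is at least $-2M_0$, and $\psi(s,D)\to-\infty$ as $D\to\infty$, uniformly in $s$. So only distances in a fixed interval $[0,D_0]$ need checking.

Suppose that (9) holds at time $s<t$, and let $D=d(x_0,y_0)\le D_0$. Since $\psi$ is nonincreasing in $D$, the pair $S_sz,S_sw$ satisfies (6) with
$$r=e^{-\rho\tau}D+\tau^2,\qquad\delta=\psi(s,r)-s\varepsilon,\qquad\ell=\max_{[r,r+\eta]}|\partial_D\psi(s,\cdot)| .$$
The quantities $\|S_sz\|_\infty$, $\mathrm{Lip}(S_sz)$, $|\delta|$ and $\ell$ are bounded independently of $n,s,D,\eta$. Also, $\psi$ and its derivatives are uniformly continuous on compact sets. Choose $\eta$ small and then $n$ large, independently of $s$ and $D$. Lemma 11 and (8) then give
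$$\begin{aligned}
S_{s+\tau}w(y_0)-S_{s+\tau}z(x_0)&\ge\psi(s,D)-s\varepsilon+\tau\big(\rho D|\partial_D\psi|-\psi_+|\partial_D\psi|^2\big)(s,D)-\tfrac12\tau\varepsilon\\
&\ge\psi(s+\tau,D)-(s+\tau)\varepsilon .
\end{aligned}$$
This proves (9). By the Cauchy–Schwarz inequality, $\psi(t,D)\ge\sqrt{h'^2-D^2/c_t}$ when $D^2\le c_th'^2$. Letting $\varepsilon\downarrow0$ and then $h'\uparrow h$ proves (4).

*Step 4: The Converse.* Assume (4), and let $f\le_rg$. After a common increasing affine change, we may write $f=\Phi(z)$ and $g=\Phi(w)$ with $z,w\in\mathrm{Lip}_b(E)$. Then $z\preceq_{r^2/h^2,\,h}w+h$. For small $h$, (4) gives
$$S_tz(x)\le S_t(w+h)(y)\qquad\text{whenever }d(x,y)^2<e^{2\rho t}(r^2-h^2\sigma_t^2).$$
Letting $h\downarrow0$ yields $T_tf\le_{e^{\rho t}r}T_tg$. ∎

## 5. Isoperimetry in the Ergodic Regime

To pass from functions to sets of probability measures, we need a moment condition. It holds on compact spaces. It also holds in Example 2 if $\sup_\theta|b_\theta(0)|<\infty$, because the generators then satisfy $L_\theta(1+|x|^2)\le C(1+|x|^2)$ uniformly in $\theta$.

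**Assumption 2 (First Moment).** Closed balls of $E$ are compact, and for some $o\in E$,
$$C_0=\sup_{s\le1,\ k>0}T_s\big(\min\{d(o,\cdot),k\}\big)(o)<\infty .$$

The following routine variant of the ergodic theorem of Caprio and Chen (2024) allows infinite diameter.

**Proposition 12 (Ergodic Limit and Credal Sets).** *Let Assumptions 1 and 2 hold, and let $\mathbf Q$ have curvature at least $\rho$. If $\rho>0$, then $\mathcal Rf=\lim_{t\to\infty}T_tf(x)$ exists for $f\in\mathrm{Lip}_b(E)$, does not depend on $x$, and satisfies $\mathcal RT_t=\mathcal R$.*

*Let $\mathcal E$ be $\mathcal R$, or $f\mapsto T_tf(x)$ for any $\rho,t,x$. Then the set of probability measures*
$$\mathcal M=\{\nu:\nu(f)\le\mathcal Ef\text{ for all }f\in\mathrm{Lip}_b(E)\}$$
*is convex and weakly compact, and $\mathcal Ef=\max_{\nu\in\mathcal M}\nu(f)$.*

*Proof.* By (2), for $s\le1$,
$$|T_{t+s}f(o)-T_tf(o)|\le C_0e^{-\rho t}\mathrm{Lip}(f),\qquad|T_tf(x)-T_tf(o)|\le d(o,x)\,e^{-\rho t}\mathrm{Lip}(f).$$
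Summing over unit time steps proves convergence when $\rho>0$. In all cases it shows that $\sup_k\mathcal E(\min\{d(o,\cdot),k\})<\infty$. Thus the closed convex set $\mathcal M$ is tight, hence compact. By the same bound and Dini's theorem, $\mathcal Ef_j\to0$ whenever $f_j\downarrow0$.

The Hahn–Banach theorem provides a linear functional below $\mathcal E$ that agrees with it at a given $f$. By the Daniell–Stone theorem, this functional is a probability measure. ∎

For Borel $A$, let $\overline{\mathsf P}(A)=\sup_{\nu\in\mathcal M}\nu(A)$ and $\underline{\mathsf P}(A)=\inf_{\nu\in\mathcal M}\nu(A)$. We call $\nu\in\mathcal M$ a *maximizer* for $f$ if $\nu(f)=\mathcal Ef$. We write $|\nabla f|$ for the local Lipschitz constant, $I=\Phi'\circ\Phi^{-1}$ for the Gaussian isoperimetric profile, and $\mathrm{KL}$ for relative entropy.

### 5.1. Dimension-Free Inequalities

**Theorem 13 (Imprecise Gaussian Inequalities, General).** *Let Assumptions 1 and 2 hold, and let $\mathbf Q$ have curvature at least $\rho$. Take either $\mathcal Ef=T_tf(x)$ and $\sigma=\sigma_t$ with $t>0$, or $\mathcal E=\mathcal R$ and $\sigma=\rho^{-1/2}$ with $\rho>0$.*

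*(i) (Isoperimetry) For every Borel set $A$, every $r>0$ and $\mathsf P\in\{\overline{\mathsf P},\underline{\mathsf P}\}$,*
$$\mathsf P(A^r)\ge\Phi\big(\Phi^{-1}(\mathsf P(A))+r/\sigma\big).$$

*(ii) (Bobkov) If $f$ is Lipschitz with values in a compact subset of $(0,1)$, every maximizer $\nu$ for $f$ satisfies*
$$I(\mathcal Ef)\le\nu\Big(\sqrt{I(f)^2+\sigma^2|\nabla f|^2}\Big).$$

*(iii) (Logarithmic Sobolev) If $f\in\mathrm{Lip}_b(E)$, $\inf f>0$ and $\mathcal Ef=1$, every maximizer $\nu$ for $f$ satisfies*
$$\nu(f\log f)\le\frac{\sigma^2}2\,\nu\big(|\nabla f|^2/f\big).$$

*(iv) (Talagrand) For every probability measure $\mu$,*
$$\inf_{\nu\in\mathcal M}W_2(\mu,\nu)^2\le2\sigma^2\inf_{\nu\in\mathcal M}\mathrm{KL}(\mu\,|\,\nu).$$

*Proof.* All four statements follow from
$$z\preceq_{\sigma^2,h}w\quad\Longrightarrow\quad\Phi^{-1}\big(\mathcal E\Phi(w)\big)\ge\Phi^{-1}\big(\mathcal E\Phi(z)\big)+h .\tag{10}$$
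For $\mathcal R$, apply (4) with $c=1/\rho$ on the diagonal $x=y$, and let $t\to\infty$. At finite time, the hypothesis implies $z\preceq_{c,\,h\sigma/\sqrt c}w$ for every $c>\sigma^2$. Apply (4) and let $c\downarrow\sigma^2$.

(i) Call a pair of Lipschitz functions $f,g:E\to[0,1]$ *$r$-separated* if $g(y)=1$ whenever $f(x)>0$ and $d(x,y)<r$. For such a pair put $h=r/\sigma$. Let $z$ be $\Phi^{-1}(f)$ truncated to $[-K,K]$, and let $w$ be $\Phi^{-1}(g)$ truncated to $[h-K,h+K]$. Then $z+h\le_rw$, so (10) applies. Letting $K\to\infty$ gives
$$\mathcal Eg\ge\Phi\big(\Phi^{-1}(\mathcal Ef)+r/\sigma\big).\tag{11}$$
The pair $1-g,\,1-f$ is also $r$-separated, so (11) holds for the lower expectation too. Finally, for each $r'<r$ there is an $r'$-separated pair with $\mathbf 1_A\le f$ and $g\le\mathbf 1_{A^r}$, given by functions of $d(\cdot,A)$. Let $r'\uparrow r$.

(ii) Put $z=\Phi^{-1}(f)$ and $\Lambda=\mathrm{Lip}(z)+1$, and define
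$$z_h(x)=\inf_y\ \max_{0\le k\le\Lambda}\Big\{z(y)+k\,d(x,y)-h\sqrt{1+\sigma^2k^2}\Big\}.$$
This function is $\Lambda$-Lipschitz, and $h\le z-z_h\le h\sqrt{1+\sigma^2\Lambda^2}$. By Cauchy–Schwarz, $z_h\preceq_{\sigma^2,h}z$. Choosing $k$ slightly above $|\nabla z|(x)$ for $y$ near $x$, and $k=\Lambda$ otherwise, shows that
$$\limsup_{h\downarrow0}\frac{z-z_h}h\le\sqrt{1+\sigma^2|\nabla z|^2}.$$
Since $\nu(\Phi(z))=\mathcal Ef$ and $\nu(\Phi(z_h))\le\mathcal E\Phi(z_h)$, (10) gives
$$\nu\big(\Phi(z)-\Phi(z_h)\big)\ge\mathcal Ef-\Phi\big(\Phi^{-1}(\mathcal Ef)-h\big).$$
Divide by $h$ and use the reverse Fatou lemma.

(iii) We use Beckner's limiting argument (see Ledoux, 2000). It applies because $\nu$ is also a maximizer for $\varepsilon f$. As $\varepsilon\downarrow0$, we have $K=I(\varepsilon)/\varepsilon\to\infty$ and
$$I(\varepsilon a)=\varepsilon a\big(K-K^{-1}\log a+o(K^{-1})\big),$$
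locally uniformly in $a>0$. Insert this in (ii) for $\varepsilon f$. The terms of order $\varepsilon K$ cancel, and those of order $\varepsilon/K$ give (iii).

(iv) Let $F,G\in\mathrm{Lip}_b(E)$ satisfy $F(x)\le G(y)+d(x,y)^2/(2\sigma^2)$ for all $x,y$. Since $\sqrt{K^2-s}\le K-s/(2K)$, we have $-K+F/K\preceq_{\sigma^2,K}G/K$. As $K\to\infty$,
$$\frac{\Phi(-K+s/K)}{\Phi(-K)}\to e^s\ \text{ locally uniformly in }s,\qquad K\,\Phi^{-1}\big(\mathcal E\Phi(G/K)\big)\to\mathcal EG .$$
Thus (10) yields $\mathcal Ee^F\le e^{\mathcal EG}$, a sublinear form of the dual inequality of Bobkov and Götze (1999). For $\nu\in\mathcal M$, the entropy inequality now gives
$$\mu(F)\le\mathrm{KL}(\mu|\nu)+\log\nu(e^F)\le\mathrm{KL}(\mu|\nu)+\max_{\nu'\in\mathcal M}\nu'(G).$$
So $\sup_{(F,G)}\min_{\nu'\in\mathcal M}\{\mu(F)-\nu'(G)\}\le\mathrm{KL}(\mu|\nu)$. The admissible pairs form a convex set and $\mathcal M$ is convex and compact, so Sion's minimax theorem exchanges the supremum and the minimum. By Kantorovich duality, the inner supremum is then $W_2(\mu,\nu')^2/(2\sigma^2)$. ∎

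**Remark 1 (Sharpness).** The constants are optimal already for one Gaussian model. Equality also occurs with arbitrarily large imprecision. For the generators $\partial^2+(\theta-x)\partial$, $|\theta|\le\kappa$, we have $T_tf=P_t^\kappa f$ for increasing $f$. At equilibrium, therefore, $\overline{\mathsf P}([s,\infty))=\Phi(\kappa-s)$, and (i) is an equality for half-lines.

In this example $\mathcal M$ contains the equal mixture of $\mathcal N(\kappa,1)$ and $\mathcal N(-\kappa,1)$. For large $\kappa$, this shows that (ii) and (iii) cannot hold for arbitrary $\nu\in\mathcal M$.

**Remark 2 (Lipschitz Contraction).** In the setting of Section 3, the contraction (2) implies all of Theorem 13. This fails for general volatilities. Let $L=a(x)\partial^2-x\partial$, where $a$ is smooth, $\delta^2\le a\le1$, $a=\delta^2$ on $[-\delta,\delta]$, and $a=1$ outside $[-2\delta,2\delta]$. Then Assumption 1 holds, and so does (2) with $\rho=1$.

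The invariant density is proportional to $a(x)^{-1}\exp(-\int_0^xy/a(y)\,dy)$. As $\delta\downarrow0$, the mass $v$ of $[1,\infty)$ tends to zero, while its boundary measure remains a fixed multiple of $v$. Since $I(v)/v\to\infty$, (i) fails.

### 5.2. Finite Effective Dimension

A finite dimension parameter in (3) yields inequalities of Sobolev strength. The proof is in Appendix A.

**Theorem 14 (Dimensional Inequalities, $E$ Riemannian Manifold).** *In the setting of Section 3, let $\mathbf Q$ satisfy $CD(\rho,N)$ with $\rho>0$ and $N<\infty$, and take $\mathcal E=\mathcal R$.*

*(i) If $f>0$ is Lipschitz and $\mathcal Rf=1$, every maximizer $\nu$ for $f$ satisfies*
$$\nu(f\log f)\le\frac N2\log\Big(1+\frac1{\rho N}\,\nu\big(|\nabla f|^2/f\big)\Big).$$

*(ii) If $f\ge0$ is Lipschitz and $t>0$, then $T_tf\le K_t\,\mathcal Rf$, where $K_t=e^N\big(1+\frac1{\rho t}\big)^{N/2}$.*

*(iii) There is a universal constant $c_*>0$ such that, for every Borel set $A$ with $v=\min\{\overline{\mathsf P}(A),1-\overline{\mathsf P}(A)\}>0$,*
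$$\liminf_{r\downarrow0}\frac{\overline{\mathsf P}(A^r)-\overline{\mathsf P}(A)}r\ \ge\ c_*\,v\sqrt{\rho N\,(v^{-2/N}-1)} .$$

Part (i) has the constants of the classical entropy–energy inequality (Bakry et al., 2014, Section 6.8). For $N\ge2$, the right side of (iii) is within universal factors of the Lévy–Gromov profile of the $N$-dimensional sphere with Ricci curvature $\rho$.

## 6. Conclusion

For a diffusive imprecise Markov semigroup, a lower curvature bound is equivalent to Gaussian isoperimetry. Adaptive switching can ruin the isoperimetry of individual laws, but the upper and lower probabilities keep the classical constant. Each worst-case law satisfies the Bobkov and logarithmic Sobolev inequalities for the observable that it maximizes.

Two questions remain. We do not know whether the exact spherical profile can replace the bound in Theorem 14(iii). Also, our infinitesimal description of curvature covers only drift uncertainty on compact manifolds. A version for the intrinsic $G$-Brownian motions studied by Feng and Zhao (2026) would be of interest.

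## Appendix A. Proof of Theorem 14

We run the semigroup on two clocks. For linear semigroups, related two-time estimates appear in Bakry et al. (2012). Let $Q_sG(x)=\inf_y\{G(y)+d(x,y)^2/(2s)\}$. For Lipschitz $G$,
$$0\le G-Q_sG\le\tfrac s2\,\mathrm{Lip}(G)^2,\qquad\limsup_{s\downarrow0}\frac{G-Q_sG}s\le\tfrac12|\nabla G|^2 .\tag{12}$$

**Lemma 15 (Two Clocks).** *Assume $CD(\rho,N)$ with $N<\infty$. Let $q>0$, and let $a,b\ge0$ be continuous functions on $[0,\infty)$. Let $B>0$ be continuous and piecewise $C^1$, with*
$$B'\le2\rho\,m(a,b)B-2(qa^2-b^2).\tag{13}$$
*If $G$ is Lipschitz and $F=Q_{B(0)}G$, then for all $\tau\ge0$,*
$$\frac1q\log T_{\int_0^\tau a^2}\,e^{qF}\le\log T_{\int_0^\tau b^2}\,e^G+N\int_0^\tau\frac{(a-b)^2}B .$$

*Proof.* We use only the inequality $F(x)\le G(y)+d(x,y)^2/(2B(0))$. By uniform approximation we may therefore take $F$ and $G$ smooth. Denote the two logarithmic terms by $U_\tau$ and $W_\tau$. Homogeneity of $H$ gives
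$$\partial_\tau U=a^2(\mathcal LU+q|\nabla U|^2),\qquad\partial_\tau W=b^2(\mathcal LW+|\nabla W|^2).$$
For $\varepsilon>0$, consider
$$U_\tau(x)-W_\tau(y)-\frac{d(x,y)^2}{2B(\tau)}-N\int_0^\tau\frac{(a-b)^2}B-\varepsilon\tau .$$
It is nonpositive at $\tau=0$. At a spatial maximum with $d(x,y)=D$, Lemma 6 bounds its left time derivative by
$$\frac{D^2}{B^2}\Big(-\rho\,m(a,b)B+qa^2-b^2+\frac{B'}2\Big)-\varepsilon\le-\varepsilon .$$
Hence it remains nonpositive. Take $x=y$ and let $\varepsilon\downarrow0$. ∎

*Proof of (i).* Let $G=\log f$, $\kappa\in[0,1)$, $\varepsilon>0$ and $k(\tau)=\kappa e^{-2\rho\tau}$. Choose
$$q=1+\varepsilon,\qquad a=1,\qquad b=1+\varepsilon k,\qquad B=\varepsilon(1-k)/\rho .$$
Then $m(a,b)\ge1$, $qa^2-b^2\le\varepsilon(1-2k)$ and $B'=2\varepsilon k$, so (13) holds. Moreover,
$$N\int_0^\infty\frac{(a-b)^2}B=\varepsilon R_\kappa,\qquad R_\kappa=\frac N2\big(-\log(1-\kappa)-\kappa\big).$$
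Letting $\tau\to\infty$ in Lemma 15 gives $\mathcal Re^{qF}\le e^{q\varepsilon R_\kappa}$. Since $e^{qF}\ge f\,(1+qF-G)$ and $\nu(f)=1$,
$$1+\varepsilon\,\nu(fG)-q\,\nu\big(f(G-F)\big)\le\nu(e^{qF})\le e^{q\varepsilon R_\kappa}.$$
Put $\mathcal J=\nu(|\nabla f|^2/f)$. Subtract $1$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. By (12),
$$\nu(f\log f)\le\frac{(1-\kappa)\mathcal J}{2\rho}+R_\kappa .$$
The choice $\kappa=\mathcal J/(\mathcal J+\rho N)$ proves (i).

*Proof of (ii).* We may assume $f>0$. Take $G=\log f$, $q=b=1$, $s=3t$ and $a=(1-\tau/s)_+$, so that $\int_0^\infty a^2=t$. Let $B=\varepsilon+\tau^2/s$ on $[0,s]$, and let $B'=2+2\rho B/3$ afterwards. On $[0,s]$ we have $B'=2(1-a)\le2(1-a^2)$, and afterwards (13) is an equality. Furthermore,
$$\int_0^\infty\frac{(a-b)^2}B\le1+\int_s^\infty\frac{dB}{B(2+2\rho B/3)}=1+\frac12\log\Big(1+\frac1{\rho t}\Big).$$
Let $\tau\to\infty$ and then $\varepsilon\downarrow0$ in Lemma 15.

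The same bound holds for $T_t^-$ and the lower expectation. Indeed, $T_t^-$ corresponds to the Hamiltonian $-H(x,-p)$, which satisfies (3) by reversal of geodesics, and Lemmas 6 and 15 do not use convexity of $H$.

*Proof of (iii).* Let $f,g$ be $r$-separated with $\mathcal Rf>0$, and put $\Psi(p)=\Phi(\Phi^{-1}(p)+r/\sigma_t)$. This function is concave and vanishes at $0$. By (ii), $T_tf\le p_0=\min\{1,K_t\mathcal Rf\}$. By (11),
$$T_tg\ge\Psi(T_tf)\ge\frac{\Psi(p_0)}{p_0}\,T_tf .$$
Applying $\mathcal R$ gives $K_t\mathcal Rg\ge\Psi(p_0)$. The same argument works for lower expectations. Passing to sets as in Theorem 13(i),
$$K_t\,\mathsf P(A^r)\ge\Psi\big(\min\{1,K_t\mathsf P(A)\}\big),\qquad\mathsf P\in\{\overline{\mathsf P},\underline{\mathsf P}\}.\tag{14}$$

If $\overline{\mathsf P}(A)=v$, apply (14) to $\overline{\mathsf P}$ and $A$. Otherwise apply it to $\underline{\mathsf P}$ and $E\setminus A^r$, whose $r$-neighborhood lies in $E\setminus A$. In both cases, if $K_tv<1$, the left side of (iii) is at least
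$$\frac{I(K_tv)}{K_t\sigma_t}.\tag{15}$$

Below, $c>0$ denotes a universal constant that may change between occurrences. Recall that $I(p)\ge c\,p\sqrt{\log(1/p)}$ for $p\le1/2$.

Suppose that $v^{-2/N}\ge2e^4$, and choose $t$ with $K_tv=e^{-N}$. Then $1/t\ge\frac12\rho e^{-4}v^{-2/N}$. Since $\sigma_t^2\le2t$, the quantity (15) is at least $c\sqrt{\rho N}\,v^{1-1/N}$, which suffices.

Suppose instead that $v^{-2/N}<2e^4$. Then $\log(1/v)\ge cN(v^{-2/N}-1)$, and the lower bound $\sqrt\rho\,I(v)$ given by Theorem 13(i) suffices. ∎

## Appendix B. The Nisio Semigroup and the Bellman Equation

We justify the identification used in Section 3. The Hamiltonian $H$ is locally Lipschitz, and uniformly Lipschitz in $p$. For smooth $f$, Duhamel's formula and the contraction principle in $C([0,t];C^1(E))$ give a global solution of $\partial_tu=\Delta u+H(x,\nabla u)$ with $u(0)=f$. By the parabolic $L^p$ and Schauder estimates, $u\in C^{1+\alpha/2,\,2+\alpha}([0,t]\times E)$ for $\alpha\in(0,1)$.

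The functions $L_\theta u(s)$ are therefore $\alpha$-Hölder, uniformly in $\theta$ and $s\le t$. Since the drifts are uniformly bounded, $\mathbb E\,d(X_0,X_r)\le C\sqrt r$ under every model. Dynkin's formula gives
$$P^\theta_ru(s)=u(s)+rL_\theta u(s)+O(r^{1+\alpha/2})$$
uniformly. Taking the supremum over $\theta$, we get $\overline T_ru(s)=u(s+r)+O(r^{1+\alpha/2})$.

The operators $\overline T_r$ are nonexpansive, so $\overline T_{s_1}\cdots\overline T_{s_n}f\to u(t)$ uniformly as the mesh of the partition tends to zero. Refining a partition can only increase this composition. Hence $T_tf=u(t)$.

## References

- Ambrosio, L., Mondino, A. (2016). Gaussian-type isoperimetric inequalities in RCD(K,∞) probability spaces for positive K. arXiv:1605.02852.
- Andrews, B., Clutterbuck, J. (2013). Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. *Anal. PDE* 6.
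- Bakry, D., Bolley, F., Gentil, I. (2012). Dimension dependent hypercontractivity for Gaussian kernels. *Probab. Theory Related Fields* 154.
- Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bakry, D., Gentil, I., Ledoux, M. (2015). On Harnack inequalities and optimal transportation. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 14.
- Bakry, D., Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
- Bobkov, S. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25.
- Bobkov, S., Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Caprio, M., Chen, M. (2024). Imprecise Markov semigroups and their ergodicity. arXiv:2405.00081.
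- Denk, R., Kupper, M., Nendel, M. (2020). A semigroup approach to nonlinear Lévy processes. *Stochastic Process. Appl.* 130.
- Feng, C., Zhao, H. (2026). Invariant sublinear expectations and ergodicity of intrinsic G-Brownian motion on compact Riemannian manifolds. arXiv:2612.36416.
- Hu, M., Li, H., Wang, F., Zheng, G. (2015). Invariant and ergodic nonlinear expectations for G-diffusion processes. *Electron. Commun. Probab.* 20.
- Ilmanen, T. (1993). The level-set flow on a manifold. *Proc. Sympos. Pure Math.* 54.
- Koirala, R. (2026). Sharp Gaussian isoperimetry along a Ricci flow. arXiv:2605.21193.
- Kuwada, K. (2010). Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.* 258.
- Kuwada, K. (2015). Space-time Wasserstein controls and Bakry–Ledoux type gradient estimates. *Calc. Var. Partial Differential Equations* 54.
- Ledoux, M. (2000). The geometry of Markov diffusion generators. *Ann. Fac. Sci. Toulouse Math.* 9.
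- Li, X.-D. (2026). On the Lévy–Gromov isoperimetric inequality and concentration of measure on K-super Perelman Ricci flows. arXiv:2612.03015.
- Nendel, M., Röckner, M. (2021). Upper envelopes of families of Feller semigroups and viscosity solutions to a class of nonlinear Cauchy problems. *SIAM J. Control Optim.* 59. arXiv:1906.04430.
- Ohta, S. (2016). A semigroup approach to Finsler geometry: Bakry–Ledoux's isoperimetric inequality. arXiv:1602.00390.
- Peng, S. (2019). *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer.
- von Renesse, M.-K., Sturm, K.-T. (2005). Transport inequalities, gradient estimates, entropy and Ricci curvature. *Comm. Pure Appl. Math.* 58.
- Wang, F.-Y. (2014). *Analysis for Diffusion Processes on Riemannian Manifolds*. World Scientific.
- Yang, F. (2018). Harnack inequality and applications for SDEs driven by G-Brownian motion. arXiv:1808.08712.
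- Zhao, D., Zhao, H. (2026). Weighted Harris–oscillation contraction and invariant expectations for nonlinear Markov semigroups. arXiv:2610.39492.
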